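# A Sharp Threshold for Statistical Robustness of Regularized Empirical Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurate training data must be for the regularized empirical risk in a reproducing kernel Hilbert space (RKHS) to remain reliable as the regularization parameter $\lambda$ tends to zero. For a broad class of radial kernels in dimension $d$ and inputs with a bounded density, we show that the critical size of the data error is $\mathcal N(\lambda)^{-1/d}$, where $\mathcal N(\lambda)$ is the effective dimension. First, we prove that the optimal risk is stable below this scale, and that the least squares risk is unstable at this scale and can be driven to zero above it. For the Gaussian kernel on a ball we find the exact constant at which this collapse occurs. Second, we prove that the laws of the least squares empirical risk under pure and contaminated data merge, uniformly over all sample sizes, if and only if the error is $o(\mathcal N(\lambda)^{-1/d})$. Third, we establish uniform consistency below the threshold. For the Gaussian kernel the threshold is $\log\log(1/\lambda)/\log(1/\lambda)$, whereas existing Kantorovich bounds require errors smaller than a power of $\lambda$.

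## 1 Introduction

The optimal value of a regularized empirical risk minimization problem is a basic estimate of how well an output can be predicted from an input. It is computed from data that have been measured, rounded or otherwise altered. Statistical robustness, in the sense of Hampel [10], requires a small change in the distribution of the data to cause only a small change in the law of the estimate.

Guo, Xu and Zhang [8] establish this property for empirical risks over a fixed ball of an RKHS. Their quantitative bound holds for every sample size and is proportional to the Lipschitz modulus of the cost over the ball. They leave the effect of the regularization parameter for future work. Zhang, Xu and Sun [16] extend the analysis to optimal solutions. When the ball is removed, regularization is the only source of stability. Hable and Christmann [9] show that support vector machines are then robust for fixed $\lambda$ but not for $\lambda\to0$. Christmann, Xiang and Zhou [4] and Köhler and Christmann [11] give bounds in total variation, a distance which does not regard rounding as a small error. Eckstein, Iske and Trabs [5, Theorem 7] bound the change of the ridge regression function by the Kantorovich distance, with a constant of order between $\lambda^{-1/2}$ and $\lambda^{-1}$.

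These results leave a wide gap. For the squared loss and the Gaussian kernel, applying [8] on the ball of radius $\lambda^{-1/2}$ guarantees robustness against errors of size $\delta\ll\lambda$. The bound of [5] requires $\delta\ll\sqrt\lambda$ at best, while the negative result of [9] concerns a fixed $\delta$. We therefore ask: *exactly how fast must the data error decrease with $\lambda$ for the empirical risk to be robust?* To our knowledge this question has not been studied. We answer it in three steps, in terms of the single quantity
$$t=\delta\,\mathcal N(\lambda)^{1/d}.$$

First, we study the regularized expected risk. It is stable as $t\to0$ for a general class of losses. For the squared loss with noisy outputs, it is unstable for every fixed $t>0$ and can be reduced to $O(t^{-d})$ by moving inputs alone. For the Gaussian kernel and noisy binary labels on a ball of radius $\rho$, the displacement needed to drive the risk to zero is asymptotic to $\rho\log\log(1/\lambda)/\log(1/\lambda)$, in every dimension and for every kernel width.

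Second, we prove the main result, Theorem 4.1: for the squared loss, the laws of the empirical risk merge uniformly in the sample size if and only if $t\to0$. This includes sample sizes at which the empirical risk is inconsistent, so the usual route from consistency to robustness is unavailable. We replace one observation at a time, as in [8, Lemma 4.1], but estimate the effect through zero sets of polynomials instead of a Lipschitz modulus.

Third, we show that the empirical risk and the clipped estimator are uniformly consistent over the contaminated distributions when $t\to0$ and the sample size is large compared with $\mathcal N(\lambda)$.

Section 2 describes the model and estimates the effective dimension. Sections 3, 4 and 5 carry out the three steps, and Section 6 lists open questions.

## 2 Problem statement

Let $X=[0,1]^d$, $Y=[-1,1]$ and $Z=X\times Y$. We equip $Z$ with the distance $\|x-x'\|+|y-y'|$, where $\|\cdot\|$ is the Euclidean norm. The true distribution of $z=(x,y)$ is $P$, with input marginal $P_X$. For a loss $\ell$, put $R_P(f)=\mathbb E_P[\ell(y,f(x))]$.

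### 2.1 Reproducing kernel Hilbert space

**Assumption 2.1.**

(a) The kernel is $k(x,x')=\int_{\mathbb R^d}e^{i\omega\cdot(x-x')}S(\|\omega\|)\,d\omega$, where $S:(0,\infty)\to(0,\infty)$ is nonincreasing, and $k(x,x)=1$.

(b) $P_X$ has a density bounded by $\kappa$.

Part (a) holds for all scale mixtures of Gaussian kernels. These include the Matérn, Euclidean Laplacian and inverse multiquadric kernels. The assumption is in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\kappa$ and may change from line to line. In particular they do not depend on the kernel.

Let $\mathcal E$ be the space of complex functions in $L^2(S(\|\omega\|)d\omega)$, regarded as a real Hilbert space, and let $\Phi(x)\in\mathcal E$ be the function $\omega\mapsto e^{i\omega\cdot x}$. The RKHS $\mathcal H_k$ consists of the functions $f=\langle a,\Phi(\cdot)\rangle$ on $X$, and $\|f\|_k$ is the least possible $\|a\|$. If $F(x)=\int e^{i\omega\cdot x}\varphi(\omega)d\omega$ is real, then
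$$\|F\|_k^2\le\int|\varphi|^2/S,\qquad \|F\|_{L^2(\mathbb R^d)}^2=(2\pi)^d\int|\varphi|^2.\tag{2.1}$$
Truncating the Fourier transforms of smooth functions shows that the Lipschitz members of $\mathcal H_k$ are dense in $C(X)$.

### 2.2 Sample average approximation

For a distribution $Q$ on $Z$ and $0<\lambda\le1$, define
$$\vartheta(Q)=\inf_{f\in\mathcal H_k}R_Q(f),\qquad \vartheta(Q,\lambda)=\min_{f\in\mathcal H_k}\{R_Q(f)+\lambda\|f\|_k^2\}.$$
For a continuous nonnegative loss a minimizer $f_{Q,\lambda}$ exists, because $R_Q$ is weakly sequentially continuous. We write $\bar f$ for $f$ clipped to $[-1,1]$.

Let $Q_N$ be the empirical distribution of $N$ independent observations $(x^i,y^i)$ from $Q$. The empirical risk is $\vartheta(Q_N,\lambda)$, and its law is denoted by $\mathcal L_{N,\lambda}(Q)$. Inserting $f_{Q,\lambda}$ in the empirical problem gives $\mathbb E\,\vartheta(Q_N,\lambda)\le\vartheta(Q,\lambda)$.

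For the squared loss $\ell(y,u)=(y-u)^2$, the representer theorem gives
$$\vartheta(Q_N,\lambda)=\frac1N\,\mathbf y^\top G\,\mathbf y\in[0,1],\qquad G=\Big(I+\frac{K}{N\lambda}\Big)^{-1},\qquad K_{ij}=k(x^i,x^j).\tag{2.2}$$
For this loss we write $f_P(x)=\mathbb E_P[y\mid x]$ and $\xi=y-f_P(x)$. Then $|\xi|\le2$ and $\vartheta(P)=\mathbb E\xi^2$.

### 2.3 Contamination of the training data

Let $\mathsf d_K$ be the Kantorovich metric, that is, the least expected distance under a coupling. We use two neighbourhoods of $P$:
$$\mathcal M_\delta=\{Q:\mathsf d_K(P,Q)\le\delta\},$$
$$\mathcal M_\delta^\circ=\{\text{laws of }(\tilde x,y):\ (x,y)\sim P,\ \tilde x\in X,\ \|\tilde x-x\|\le\delta\}.$$
The displacement may depend on $y$, and $\mathcal M^\circ_\delta\subset\mathcal M_\delta$. Robustness is proved for the larger set and its failure for the smaller one.

### 2.4 Effective dimension

Let $\mu_j$ be the eigenvalues of the integral operator of $k$ on $L^2(X)$, with Lebesgue measure. The effective dimension [3] and its $d$-th root are
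$$\mathcal N(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad \nu=\nu(\lambda)=\mathcal N(\lambda)^{1/d}.$$
Infinitely many $\mu_j$ are positive and their sum is $1$. Hence $\mathcal N(\lambda)\to\infty$ as $\lambda\to0$, and $\mathcal N(\lambda)\le1/\lambda$ for all $\lambda>0$. For $\lambda,\varepsilon\in(0,1]$ we also have
$$\mathcal N(\lambda)\ge1/2,\qquad \mathcal N(\varepsilon\lambda)\le\mathcal N(\lambda)/\varepsilon.\tag{2.3}$$
For a probability measure $\varrho$ on $X$, put $\Sigma_\varrho=\int\Phi\otimes\Phi\,d\varrho$ and $\mathcal N_\varrho(\lambda)=\operatorname{tr}\Sigma_\varrho(\Sigma_\varrho+\lambda)^{-1}$. Lebesgue measure gives $\mathcal N(\lambda)$.

Define
$$D(\lambda)=\int\min\{1,S(\|\omega\|)/\lambda\}\,d\omega,$$
and let $n(\lambda)$ be the least positive integer $n$ such that $S(r)(r/n)^{2n}\le\lambda$ for all $0<r\le n$. It is finite because $S(r)\le Cr^{-d}$.

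With $n=n(\lambda)$, write $\Phi=\Phi_<+\Phi_>$ by restricting to $\|\omega\|\le n$ and $\|\omega\|>n$, and put
$$\Psi(x)(\omega)=\mathbb 1_{\{\|\omega\|\le n\}}\sum_{j<6dn}\frac{(i\omega\cdot x)^j}{j!}.$$
We call this the *splitting at level $\lambda$*. The map $\Psi$ is an $\mathcal E$-valued polynomial of degree less than $6dn$.

For $x\in X$ and $\|\omega\|\le n$, the Taylor remainder is at most $(\|\omega\|/2n)^{6dn}$. Its squared norm in $\mathcal E$ is therefore at most $\lambda4^{-6dn}(2n)^d\le\lambda$. Since $S(n)\le\lambda$, we obtain
$$\|\Phi_<(x)-\Psi(x)\|^2\le\lambda,\qquad \|\Phi_>(x)\|^2\le\lambda D(\lambda).\tag{2.4}$$
Note that $\|\Phi_>(x)\|$ does not depend on $x$.

**Lemma 2.1.** *Let $0<\lambda\le1$.*

*(a) $c\,(n(\lambda)^d+D(\lambda))\le\mathcal N(\lambda)\le\sup_\varrho\mathcal N_\varrho(\lambda)\le C\,(n(\lambda)^d+D(\lambda))$.*

*(b) There are a constant $C_0\ge1$ depending only on $d$ and a function $f\in\mathcal H_k$ such that $\|f\|_{L^2(X)}^2+\lambda\|f\|_k^2\le C_0$, and $f$ takes every value in $[-1,1]$ on each axis-parallel closed subcube of $X$ of side at least $C_0/\nu$.*

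Part (a) is a nonasymptotic counterpart of Widom's eigenvalue asymptotics [14]. The proof uses Berezin's convexity argument [2], Videnskii's trigonometric substitution, and a Fourier bound for Gram matrices in the manner of Narcowich and Ward [12].

**Proof.** Write $n=n(\lambda)$ and $D=D(\lambda)$. The coefficients of $\Psi$ span a space of dimension at most $(6dn)^d$. By (2.4), each $\Phi(x)$ has squared distance at most $\lambda(1+D)$ from that space. The eigenvalues of $\Sigma_\varrho$ after the first $(6dn)^d$ thus sum to at most $\lambda(1+D)$, which proves the upper bound in (a).

Let $(e_j)$ be an orthonormal eigenbasis of $L^2(X)$ and put $\hat e_j(\omega)=\int_Xe_j(x)e^{i\omega\cdot x}dx$. Then $\mu_j=\int S|\hat e_j|^2$, each $(2\pi)^{-d}|\hat e_j|^2$ is a probability density, and $\sum_j|\hat e_j|^2=1$. Jensen's inequality for the increasing concave function $u/(u+\lambda)$, summed over $j$, gives
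$$\mathcal N(\lambda)\ge(2\pi)^{-d}\int\frac{S}{S+\lambda}\ge cD.$$
It remains to prove $\mathcal N(\lambda)\ge cn^d$ and part (b). Put $n'=n-1$ and $m=\lfloor n'/(64d)\rfloor$.

*Case 1: $m^d>D$.* Then $m\ge1$. By minimality of $n$, some $r\le n'$ satisfies $S(r)(r/n')^{2n'}>\lambda$. In particular $D\ge(2r/\sqrt d)^d$, so $R:=2\sqrt d\,m/r\ge1$.

For a polynomial $q$ of degree at most $m$ in each variable, set
$$F_q(x)=w(x)\,q(s(x_1),\dots,s(x_d)),\qquad s(u)=\frac{\sin(u/R)}{\sin(1/R)},\qquad w(x)=\prod_{j=1}^d\frac{\sin(x_j/R)}{x_j/R}.$$
The spectrum of $F_q$ lies in $[-(m+1)/R,(m+1)/R]^d$, and hence in the ball of radius $r$. The function $s$ maps $[0,1]$ onto itself with derivative in $[1/2,2]$, and $2^{-d}\le w\le1$ on $X$. Therefore $\|q\|_{L^2(X)}\le4^d\|F_q\|_{L^2(X)}$.

The absolute values of the coefficients of the $j$-th shifted Legendre polynomial sum to at most $8^j$. Expanding $q$ in these polynomials gives $|q|\le(32R)^{dm}\|q\|_{L^2(X)}$ on $[-2R,2R]^d$. Since $|s|\le2R$ on $\mathbb R$ and $\int w^2=(\pi R)^d$,
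$$\|F_q\|_{L^2(\mathbb R^d)}\le(32R)^{2dm}\|F_q\|_{L^2(X)}\le(n'/r)^{n'}\|F_q\|_{L^2(X)}.$$
By (2.1) and the choice of $r$, we have $\lambda\|F_q\|_k^2\le\|F_q\|^2_{L^2(X)}$. The min-max principle gives $(m+1)^d$ eigenvalues $\mu_j\ge\lambda$, so $\mathcal N(\lambda)\ge cn^d$.

For (b), take $f=2^dF_q$ with $q(u)=T_m(2u_1-1)$, where $T_m$ is the Chebyshev polynomial. This $f$ is bounded by $2^d$ on $X$. It is alternately at least $1$ and at most $-1$ on hyperplanes $x_1=\text{const}$, which include $x_1=0$ and $x_1=1$ and have gaps at most $\pi/m$. Since $\nu\le Cm$ in this case, (b) follows.

*Case 2: $m^d\le D$.* Then $n^d\le C(1+D)\le C\mathcal N(\lambda)$, which completes (a). Also $\mathcal N(\lambda)\le C(1+D)$.

Define $\sigma$ by $(4\sigma)^d=D/2$ and put $h=2\pi\sqrt d/\sigma$. If $h>1$, then $\nu\le C$, and (b) holds with $f=0$ for large $C_0$ because there are no subcubes to consider. So assume $h\le1$, in which case $h\le C/\nu$.

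Let $k_0$ be the kernel with spectral density $S_0=\min\{S,\lambda\}$, and let $K_0$ be its Gram matrix on $\Lambda=h\mathbb Z^d\cap X$. For real coefficients $a=(a_u)$, the function $g(\omega)=\sum_{u\in\Lambda}a_ue^{-i\omega\cdot u}$ has mean square $\|a\|^2$ on each period cube, and these cubes have diameter $\sigma$. Hence
$$a^\top K_0a=\int|g|^2S_0\ge\|a\|^2\int S_0(\|\omega\|+\sigma)\,d\omega\ge2^{-d}\|a\|^2\int_{\|\omega\|\ge2\sigma}S_0\ge2^{-d-1}\lambda D\|a\|^2.$$
Let $f=\sum_ua_uk_0(\cdot,u)$ interpolate a checkerboard pattern of signs on $\Lambda$. Since $|\Lambda|\le CD$, this eigenvalue bound gives $a^\top K_0a\le C/\lambda$. By (2.1),
$$\|f\|_k^2\le a^\top K_0a,\qquad \|f\|_{L^2(X)}^2\le(2\pi)^d\lambda\,a^\top K_0a.$$
Every subcube of side $2h$ contains two neighbouring points of $\Lambda$, which proves (b). ∎

Taking $\varrho$ to be an empirical measure in (a) shows that the matrix in (2.2) always satisfies
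$$\operatorname{tr}(I-G)\le C\mathcal N(\lambda).\tag{2.5}$$

**Example 2.1.** Lemma 2.1(a) gives the following orders, with constants that depend on the kernel.

- For the Gaussian kernel $e^{-\gamma\|x-x'\|^2}$ and large $n$, the maximum of $S(r)(r/n)^{2n}$ is proportional to $(4\gamma/(en))^n$. Also $D(\lambda)\asymp\log^{d/2}(1/\lambda)$. Thus $\nu\asymp\log(1/\lambda)/\log\log(1/\lambda)$.
- For a Matérn kernel with $S(r)\asymp(1+r)^{-2s}$ and $2s>d$, we have $\nu\asymp\lambda^{-1/(2s)}$. The Laplacian kernel $e^{-\gamma\|x-x'\|}$ is the case $2s=d+1$.

## 3 Stability analysis

From now on $\delta>0$ and $t=\delta\nu(\lambda)$. We begin with the effect of perturbing one random input.

**Lemma 3.1.** *Let $x\sim P_X$, and let $\tilde x$ be a random point of $X$ with $\mathbb E\|x-\tilde x\|\le\delta$. Suppose $t\le1$. Put $\theta=t^{1/4}$, and use the splitting at level $\theta^2\lambda$, with $n=n(\theta^2\lambda)$. There is an event $A$ of probability at least $1-\theta$ such that the following hold.*

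*(a) For every $a\in\mathcal E$ and $x'\in\{x,\tilde x\}$,*
$$\mathbb E\big[\mathbb 1_A\langle a,\Phi(x')-\Psi(x')\rangle^2\big]\le C\theta^2\lambda\|a\|^2.$$

*(b) If $v$ is a nowhere vanishing polynomial map of degree at most $12dn$ from $\mathbb R^d$ to a real Hilbert space, then the angle between $v(x)$ and $v(\tilde x)$ has expectation at most $C\theta$.*

**Proof.** Put $r=\theta^3/\nu$ and $A=\{\|x-\tilde x\|\le r\}$. By Markov's inequality, $\mathbb P(A^c)\le\delta/r=\theta$.

(a) By (2.4), it suffices to treat $\Phi_>$ in place of $\Phi-\Psi$. We use a large sieve argument. Let $\varrho(\cdot)=\mathbb P(A\cap\{x'\in\cdot\})$. Every cube of side $r$ has $\varrho$-measure at most $\kappa(3r)^d$. For real $\varphi\in L^2(\varrho)$, put $\hat\varphi(\omega)=\int\varphi(u)e^{i\omega\cdot u}\varrho(du)$.

Tile the frequency space by cubes $J$ of side $1/r$ with centres $\omega_J$. Bounding $\mathbb 1_J$ by $Ce^{-r^2\|\omega-\omega_J\|^2/2}$ and then applying Schur's test gives
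$$\int_J|\hat\varphi|^2\le Cr^{-d}\iint e^{-\|u-u'\|^2/(2r^2)}|\varphi(u)\varphi(u')|\,\varrho(du)\varrho(du')\le C\|\varphi\|_{L^2(\varrho)}^2.$$
Let $S_1=\min\{S,\theta^2\lambda\}$, which equals $S$ for $\|\omega\|>n$. At most $C$ cubes $J$ come within $2\sqrt d/r$ of the origin. On each of the others, $\sup_JS_1\le S_1(\|\omega\|/2)$ for all $\omega\in J$. By Lemma 2.1(a),
$$\sum_J\sup_JS_1\le C\theta^2\lambda+(2r)^d\lambda D(\lambda)\le C\lambda(\theta^2+\theta^{3d})\le C\theta^2\lambda.$$
Thus $\|\int\varphi\,\Phi_>\,d\varrho\|^2\le C\theta^2\lambda\|\varphi\|^2_{L^2(\varrho)}$, and (a) follows by taking adjoints.

(b) We use the tube estimate of Wongkew [15], in a form that also follows from Basu and Lerario [1, Theorem 1.1]. For a nonzero real polynomial $q$ of degree at most $m$,
$$\operatorname{vol}\{u\in X:\operatorname{dist}(u,\{q=0\})\le r\}\le Cmr.\tag{3.1}$$
Let $g$ be an independent standard Gaussian vector in the finite-dimensional span of the values of $v$. The angle between $v(x)$ and $v(\tilde x)$ equals $\pi$ times the conditional probability that $\langle g,v(x)\rangle$ and $\langle g,v(\tilde x)\rangle$ have opposite signs.

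On $A$, such a sign change places $x$ within $r$ of a zero of the polynomial $\langle g,v(\cdot)\rangle$, which is almost surely nonzero. By (3.1), the expected angle is at most $C(\theta+nr)$. Finally, Lemma 2.1(a) and (2.3) give $n\le C\theta^{-2}\nu$, so $nr\le C\theta$. ∎

**Assumption 3.1.** The loss $\ell:Y\times\mathbb R\to[0,\infty)$ is locally Lipschitz and satisfies $\ell(y,\bar u)\le\ell(y,u)$.

The squared, absolute, pinball, Huber and $\epsilon$-insensitive losses satisfy this assumption. Convexity is not required.

**Theorem 3.1 (Stability).** *Let Assumption 3.1 hold, and let $t\le1$ and $Q\in\mathcal M_\delta$. With a constant $C_\ell$ that also depends on the loss,*
$$\vartheta(P)\le R_P(\bar f_{Q,\lambda})\le\vartheta(Q,\lambda)+C_\ell\,t^{1/4}.$$
*If $\lambda\to0$ and $t\to0$, then $\vartheta(Q,\lambda)$ and $R_P(\bar f_{Q,\lambda})$ tend to $\vartheta(P)$ uniformly over $Q\in\mathcal M_\delta$.*

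**Proof.** Couple $P$ and $Q$ optimally. Let $f=\langle a,\Phi\rangle$ with $\lambda\|a\|^2\le\max_y\ell(y,0)$, and put $q=\langle a,\Psi\rangle$. We have
$$|\bar q(x)-\bar q(\tilde x)|\le2|\arctan q(x)-\arctan q(\tilde x)|.$$
The difference of arctangents is the angle between two values of the polynomial map $(1,q)$. The two parts of Lemma 3.1 therefore give $\mathbb E|\bar f(x)-\bar f(\tilde x)|\le C_\ell\theta$. Since $\delta\le2t$,
$$|R_P(\bar f)-R_Q(\bar f)|\le C_\ell\,t^{1/4}.\tag{3.2}$$
Comparison with $f=0$ shows that (3.2) applies to $f_{Q,\lambda}$. Clipping does not increase the loss, so the second inequality follows. The first holds because $\mathcal H_k$ is dense in $C(X)$.

For a fixed Lipschitz $g\in\mathcal H_k$, we have $\vartheta(Q,\lambda)\le R_P(g)+C_{\ell,g}(\delta+\lambda)$. Choosing $R_P(g)$ close to $\vartheta(P)$ completes the proof. ∎

The next theorem shows that the scale $1/\nu$ cannot be improved for any kernel in the class or any $P$ with noisy outputs.

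**Theorem 3.2 (Instability and collapse).** *Consider the squared loss.*

*(a) For each fixed $t\in(0,1]$ and $\delta=t/\nu(\lambda)$,*
$$\limsup_{\lambda\to0}\ \inf_{Q\in\mathcal M_\delta^\circ}\vartheta(Q,\lambda)\le\vartheta(P)-c\,t^{2d+2}\vartheta(P)^2.$$

*(b) For all $\lambda,\delta\in(0,1]$, there is $Q\in\mathcal M^\circ_\delta$ such that $\vartheta(Q,\lambda)\le Ct^{-d}$, and $\vartheta(Q_N,\lambda)\le Ct^{-d}$ almost surely for every $N$.*

**Proof.** (a) Take $f$ from Lemma 2.1(b). For small $\lambda$, partition $X$ into cubes $I$ of side $h\in[C_0/\nu,2C_0/\nu]$. Each $I$ contains a segment along which $f$ goes from $-1$ to $1$ while staying in $[-1,1]$. Cut this segment into at most $C/t$ pieces of length at most $\delta/2$. One piece has endpoints $x_I^\pm$ with $f(x_I^+)-f(x_I^-)\ge ct$.

Let $B_I$ be the set of points of $I$ within $\delta/2$ of $x_I^+$. Then $\operatorname{vol}B_I\ge ct^d\operatorname{vol}I$. For $x\in B_I$, put $\tilde x=x_I^+$ if $\xi\ge0$ and $\tilde x=x_I^-$ otherwise. Leave all other inputs unchanged. The law $Q$ of $(\tilde x,y)$ belongs to $\mathcal M_\delta^\circ$, and $\mathbb Ef(\tilde x)^2\le1+\kappa C_0$. Since $\mathbb E[\xi\mid x]=0$,
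$$\mathbb E[\xi f(\tilde x)]=\sum_I\frac{f(x_I^+)-f(x_I^-)}2\,\mathbb E[|\xi|\mathbb 1_{B_I}(x)].$$

As $h\to0$, every nonnegative $w\in L^1(X)$ satisfies $\liminf\int_{\cup B_I}w\ge ct^d\int_X w$. This is clear for continuous $w$ and extends by $L^1$ approximation. Also $\mathbb E|\xi|\ge\vartheta(P)/2$. Hence
$$\liminf_{\lambda\to0}\mathbb E[\xi f(\tilde x)]\ge\beta:=c\,t^{d+1}\vartheta(P).$$
Test the regularized problem with $g+sf$, where $s\ge0$ and $g\in\mathcal H_k$ is Lipschitz. Minkowski's inequality gives
$$\sqrt{\vartheta(Q,\lambda)}\le\big(\mathbb E(\xi-sf(\tilde x))^2+\lambda s^2\|f\|_k^2\big)^{1/2}+\big(\mathbb E(f_P(x)-g(\tilde x))^2+\lambda\|g\|_k^2\big)^{1/2}.$$
Let $\lambda\to0$, and then let $g\to f_P$ in $L^2(P_X)$. We obtain $\limsup\vartheta(Q,\lambda)\le\vartheta(P)-2s\beta+Cs^2$, and the choice $s=\beta/C$ proves (a).

(b) Put $M=(t/(2\sqrt d\,C_0))^d$. If $M<1$, take $Q=P$, since all the values are at most $1$. Otherwise
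$$\mathcal N(M\lambda)\ge\mathcal N(\lambda)/M=(2\sqrt d\,C_0/\delta)^d\ge1,$$
which also shows that $M\lambda\le1$.

Take $f$ from Lemma 2.1(b) at level $M\lambda$, and partition $X$ into cubes of side between $\delta/(2\sqrt d)$ and $\delta/\sqrt d$. In each cube fix a segment along which $f$ goes from $-1$ to $1$. Move $x$ to the first point $\tilde x$ of its cube's segment at which $f(\tilde x)=y$. Then $f$ fits every contaminated observation exactly, and $\lambda\|f\|_k^2\le C_0/M$. ∎

For the Gaussian kernel, the point of collapse can be located exactly. We use the polynomial plank theorem of Glazyrin, Karasev and Polyanskii [7, Corollary 1.7]: *for every real polynomial of degree $n\ge1$, a closed ball of radius $\rho$ contains a point at distance at least $\rho/n$ from its zero set.*

**Theorem 3.3 (Exact constant for the Gaussian kernel).** *Consider the squared loss and $k(x,x')=e^{-\gamma\|x-x'\|^2}$. Suppose $P_X$ is equivalent to Lebesgue measure on a ball $\mathbb B\subset X$ of radius $\rho$, that $y\in\{-1,1\}$, and that $0<P(y=1\mid x)<1$ almost surely. Fix $s>0$ and put*
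$$L_\lambda=\frac{\log(1/\lambda)}{\log\log(1/\lambda)},\qquad \delta=\frac{s}{L_\lambda}.$$
*As $\lambda\to0$, the value $\inf_{Q\in\mathcal M_\delta^\circ}\vartheta(Q,\lambda)$ tends to zero if $s>\rho$ and stays bounded away from zero if $s<\rho$.*

**Proof.** In this proof constants may depend on every fixed parameter. Place the origin at the centre of $\mathbb B$. The members of $\mathcal H_k$ and their norms are [13, Section 4.4]
$$f(x)=e^{-\gamma\|x\|^2}\sum_\alpha c_\alpha x^\alpha,\qquad\|f\|_k^2=\sum_\alpha c_\alpha^2\,\alpha!\,(2\gamma)^{-|\alpha|}.$$
If $n\sim aL_\lambda$ with $a>0$, then $\log(C^nn!)\sim a\log(1/\lambda)$ for each $C>0$.

Let $s>\rho$. Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)\rho<(1-\varepsilon)s$, and put $n=\lfloor(1-\varepsilon)L_\lambda\rfloor$. Let $a_1,\dots,a_n$ be the midpoints of $n$ equal intervals partitioning $[-\rho,\rho]$. At the two points $u=a_j\pm\varepsilon\rho/n$, the polynomial $\prod_l(u-a_l)$ has opposite signs and modulus at least
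$$\varepsilon(\rho/n)^n(j-1)!\,(n-j)!\ge c^n.$$
Put $f(x)=M^ne^{-\gamma\|x\|^2}\prod_l(x_1-a_l)$ for a large constant $M$. We can achieve $f(\tilde x)=y$ within $[-\rho,\rho]^d\subset X$ by changing $x_1$ by at most $(1+\varepsilon)\rho/n$, which is below $\delta$ for small $\lambda$. Moreover $\lambda\|f\|_k^2\le\lambda C^nn!\to0$.

Conversely, suppose $\vartheta(Q,\lambda)\to0$ along a sequence with $\lambda\to0$ and $Q\in\mathcal M^\circ_\delta$. Fix $\varepsilon>0$, put $n=\lceil(1+\varepsilon)L_\lambda\rceil$, and let $p=\sum_{|\alpha|\le n}c_\alpha x^\alpha$ be the truncated series of $f_{Q,\lambda}$. By the Cauchy–Schwarz inequality,
$$\sup_X\big|f_{Q,\lambda}-e^{-\gamma\|x\|^2}p\big|^2\le\frac{C^n}{\lambda\,n!}\to0.$$
Hence $\mathbb P(y\,p(\tilde x)\le0)\to0$, and $p$ is eventually nonzero.

Let $E$ be the set of points of $\mathbb B$ farther than $\delta$ from $\{p=0\}$. For $x\in E$, the sign of $p(\tilde x)$ is that of $p(x)$. Both labels have positive conditional probability, so $\operatorname{vol}E\to0$.

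Among the points of $\mathbb B$ farther than $\delta+\varepsilon/n$ from $\{p=0\}$, choose a maximal $2\varepsilon/n$-separated set $\Lambda$. The open balls of radius $\varepsilon/n$ about its points are disjoint. Each meets $\mathbb B$ in a subset of $E$ of volume at least $cn^{-d}$. Thus $|\Lambda|=o(n^d)$, and a dimension count gives a nonzero polynomial $p_1$ of degree $o(n)$ that vanishes on $\Lambda$.

Every point of $\mathbb B$ now lies within $\delta+2\varepsilon/n$ of the zero set of $pp_1$. The plank theorem gives $\delta+2\varepsilon/n\ge\rho/(n+o(n))$, and so $(1+\varepsilon)s+2\varepsilon\ge\rho$. Letting $\varepsilon\to0$ yields $s\ge\rho$. ∎

**Remark 3.1.** Assumption 2.1(b) cannot simply be dropped. Suppose $P_X$ is an interior point mass with two equally likely labels. Separating the labels by $\delta\gg\sqrt\lambda$ drives the Gaussian kernel risk to zero, although $\sqrt\lambda\ll1/\nu$. The two-point example of [5] exhibits the same scale $\sqrt\lambda$.

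## 4 Statistical robustness

We now turn to the law of the empirical risk. In this section and the next, the loss is the squared loss.

### 4.1 Qualitative robustness

**Theorem 4.1 (Threshold for statistical robustness).** *Suppose $\vartheta(P)>0$. Let $\lambda_j\to0$ and $\delta_j>0$. The following are equivalent.*

*(a) $\delta_j\,\mathcal N(\lambda_j)^{1/d}\to0$.*

*(b) $\displaystyle\sup_{N\ge1}\ \sup_{Q\in\mathcal M_{\delta_j}}\mathsf d_K\big(\mathcal L_{N,\lambda_j}(P),\mathcal L_{N,\lambda_j}(Q)\big)\to0$.*

*(c) For some sample sizes $N_j$ with $\mathcal N(\lambda_j)/N_j\to0$,*
$$\sup_{Q\in\mathcal M^\circ_{\delta_j}}\mathsf d_K\big(\mathcal L_{N_j,\lambda_j}(P),\mathcal L_{N_j,\lambda_j}(Q)\big)\to0.$$

**Proof.** That (a) implies (b) follows from Theorem 4.2 below, and (b) clearly implies (c).

Suppose (a) fails. Then $\delta_j\nu(\lambda_j)\ge t_0$ along a subsequence, for some $t_0\in(0,1]$. Under $P$, write $\sigma_i^2=\operatorname{Var}(y^i\mid x^i)\le1$. Conditionally on the inputs, the mean of $\mathbf y^\top G\mathbf y$ is at least
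$$\sum_i\sigma_i^2G_{ii}\ge\sum_i\sigma_i^2-\operatorname{tr}(I-G).$$
By (2.5), the mean of $\mathcal L_{N_j,\lambda_j}(P)$ is at least $\vartheta(P)-C\mathcal N(\lambda_j)/N_j$.

The mean of $\mathcal L_{N_j,\lambda_j}(Q)$ is at most $\vartheta(Q,\lambda_j)$. By Theorem 3.2(a), along the subsequence this can be made at most $\vartheta(P)-ct_0^{2d+2}\vartheta(P)^2+o(1)$ with $Q\in\mathcal M^\circ_{\delta_j}$. The Kantorovich distance dominates the difference of means, so (c) fails. ∎

The threshold is the same in the Prokhorov metric. The Prokhorov ball of radius $\delta$ about $P$ lies between $\mathcal M_\delta^\circ$ and $\mathcal M_{C\delta}$, and the two metrics are uniformly equivalent on laws supported in $[0,1]$.

### 4.2 Quantitative robustness

The following lemma describes the effect of replacing one input, uniformly in $N$ and in the positions of the other inputs. In its proof the high frequencies act as an additional ridge, an effect familiar from kernel random matrices [6]. We write $\|\cdot\|_1$ for the trace norm.

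**Lemma 4.1.** *Let $x,\tilde x,\theta$ be as in Lemma 3.1. Fix $x^2,\dots,x^N\in X$ and $\eta=(\eta_2,\dots,\eta_N)\in[-2,2]^{N-1}$. Let $G(u)$ be the matrix in (2.2) for the inputs $u,x^2,\dots,x^N$, and put $b(u)=\sum_{j\ge2}G_{1j}(u)\eta_j$. Then, for every $L\ge1$,*
$$\mathbb E\|G(x)-G(\tilde x)\|_1\le C\theta,\qquad\mathbb E\Big|\arctan\frac{b(x)}L-\arctan\frac{b(\tilde x)}L\Big|\le C\theta.$$

**Proof.** Use the splitting of Lemma 3.1, and let $\phi,\phi_<,\phi_>,\psi$ be $\Phi,\Phi_<,\Phi_>,\Psi$ divided by $\sqrt{N\lambda}$. Define
$$Ta=(\langle a,\phi(x^j)\rangle)_{j\ge2},\qquad B=(I+T^*T)^{-1/2}.$$
Both $B$ and $TB$ are contractions. Block inversion, together with $(I+TT^*)^{-1}T=TB^2$, gives
$$G(u)=\begin{pmatrix}0&0\\0&(I+TT^*)^{-1}\end{pmatrix}+q(u)q(u)^\top,\qquad q(u)=\frac{(1,\,-TB^2\phi(u))}{\sqrt{1+\|B\phi(u)\|^2}}.\tag{4.1}$$

Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{\Phi_>(x^j):j\ge2\}$. Let $W$ be the sum of $V$ and the space of functions supported in $\|\omega\|\le n$. All the $\phi(x^j)$ lie in $W$. Hence $B$ preserves $W$, while $B=I$ and $T=0$ on $W^\perp$. Define two maps from $\mathbb R^d$ to $\mathbb R\times\mathcal E\times\mathbb R$ by
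$$v=\big(1,\ B(\phi_<+\Pi\phi_>),\ \|(I-\Pi)\phi_>\|\big),\qquad v_0=\big(1,\ B\psi,\ \|\phi_>\|\big).$$
Then $\|v\|^2=1+\|B\phi\|^2$, and $q$ is the image of $v/\|v\|$ under the fixed contraction $(\alpha,a,\beta)\mapsto(\alpha,-TBa)$. Since $\|\phi_>\|$ is constant, $v_0$ is a polynomial map of degree less than $6dn$. Moreover,
$$\|v-v_0\|\le\|\phi_<-\psi\|+2\|\Pi\phi_>\|.$$

The first term is at most $\theta$ on $X$, by (2.4). For the second, sum Lemma 3.1(a) over an orthonormal basis of $V$. For $x'\in\{x,\tilde x\}$ this gives
$$\mathbb E\big[\mathbb 1_A\|\Pi\phi_>(x')\|^2\big]\le\frac{(N-1)\,C\theta^2\lambda}{N\lambda}\le C\theta^2.$$
Therefore
$$\mathbb E\big[\mathbb 1_A\|v(x')-v_0(x')\|\big]\le C\theta.\tag{4.2}$$
Normalization is $1$-Lipschitz on vectors of norm at least one. Combining (4.2), the bound $\mathbb P(A^c)\le\theta$ and Lemma 3.1(b) for $v_0$, we obtain $\mathbb E\|q(x)-q(\tilde x)\|\le C\theta$. Since $\|q\|\le1$, the first assertion follows from (4.1).

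For the second assertion, (4.1) gives $b=\langle a,\phi\rangle/\|v\|^2$, where $a=-B^2T^*\eta$ satisfies $\|a\|^2\le4N$. Put $b_0=\langle a,\psi\rangle/\|v_0\|^2$. Both partial derivatives of $(\alpha,s)\mapsto\arctan(\alpha/(Ls^2))$ are bounded by $1$ in modulus for $s\ge1$. Hence
$$|\arctan(b/L)-\arctan(b_0/L)|\le|\langle a,\phi-\psi\rangle|+\|v-v_0\|.$$
At either $x$ or $\tilde x$, the right side has expectation at most $C\theta$ on $A$, by Lemma 3.1(a) and (4.2). The left side is at most $\pi$ on $A^c$.

Finally, $|\arctan(b_0(x)/L)-\arctan(b_0(\tilde x)/L)|$ is the angle between two values of the polynomial map $(L\|v_0\|^2,\langle a,\psi\rangle)$, whose degree is at most $12dn$. Lemma 3.1(b) completes the proof. ∎

Define the approximation error
$$\mathcal A_P(\lambda,\delta)=\inf_{g}\Big\{\|g-f_P\|_{L^2(P_X)}+\sqrt\lambda\,\|g\|_k+\sqrt\delta\,\operatorname{Lip}(g)\Big\},$$
where $g$ ranges over the Lipschitz members of $\mathcal H_k$. By density, it tends to zero whenever $\lambda,\delta\to0$, at any relative speed and with no smoothness assumption on $f_P$. If $f_P$ is itself a Lipschitz member of $\mathcal H_k$, it is $O(\sqrt\lambda+\sqrt\delta)$.

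**Theorem 4.2 (Quantitative statistical robustness).** *If $t=\delta\mathcal N(\lambda)^{1/d}\le1$, then for every $N\ge1$ and $Q\in\mathcal M_\delta$,*
$$\mathsf d_K\big(\mathcal L_{N,\lambda}(P),\mathcal L_{N,\lambda}(Q)\big)\le C\big(t^{1/16}+\mathcal A_P(\lambda,\delta)\big).$$

**Proof.** Draw independent pairs $(z^i,\tilde z^i)$ from an optimal coupling of $P$ and $Q$. Put $\xi_i=y^i-f_P(x^i)$ and $\theta=t^{1/4}$. Let $G$ and $\tilde G$ be the matrices (2.2) of the two samples, and set
$$U=\frac1N\boldsymbol\xi^\top G\boldsymbol\xi,\qquad\tilde U=\frac1N\boldsymbol\xi^\top\tilde G\boldsymbol\xi.$$

*Step 1: removing the regression function.* The norm $w\mapsto(w^\top\tilde Gw/N)^{1/2}$ is at most $\|w\|/\sqrt N$. By the variational meaning of (2.2), it is at most $\sqrt\lambda\|g\|_k$ at $w=(g(\tilde x^i))_i$. Now
$$\tilde y^i-\xi_i=g(\tilde x^i)+(\tilde y^i-y^i)+\big(g(x^i)-g(\tilde x^i)\big)+\big(f_P(x^i)-g(x^i)\big).$$
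The mean squared distance between $z^i$ and $\tilde z^i$ is at most $C\delta$, because $Z$ is bounded. Also $\vartheta(Q_N,\lambda)\le1$ and $\tilde U\le4$. The triangle inequality for the above norm therefore gives
$$\mathbb E|\vartheta(Q_N,\lambda)-\tilde U|\le C\big(\sqrt\delta+\mathcal A_P(\lambda,\delta)\big).\tag{4.3}$$
The same bound holds for $\mathbb E|\vartheta(P_N,\lambda)-U|$.

*Step 2: the diagonal terms.* Replace the inputs one at a time, conditioning on the other pairs. Lemma 4.1 gives $\mathbb E\|G-\tilde G\|_1\le CN\theta$. Write $U=\Delta+O$ with $\Delta=N^{-1}\sum_i\xi_i^2G_{ii}$, and likewise $\tilde U=\tilde\Delta+\tilde O$. Since $|\xi_i|\le2$,
$$\mathbb E|\Delta-\tilde\Delta|\le C\theta,\qquad\mathbb E|U-\tilde U|\le CN\theta.\tag{4.4}$$

*Step 3: the off-diagonal terms.* These need a separate argument, because $\tilde x^i$ may depend on $\xi_i$. Put $b_i=\sum_{j\ne i}\tilde G_{ij}\xi_j$, so that $\tilde O=N^{-1}\sum_i\xi_ib_i$. A symmetric matrix between $0$ and $I$ has an off-diagonal part of operator norm at most $1$. Hence $\sum_ib_i^2\le4N$, and $\mathbb Eb_1^2\le4$ by exchangeability.

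Let $G(u)$ and $b(u)$ be as in Lemma 4.1, for the inputs $u,\tilde x^2,\dots,\tilde x^N$ and $\eta=(\xi_2,\dots,\xi_N)$. Put
$$H(u)=\frac1N\sum_{i,j\ge2,\ i\ne j}\xi_i\xi_jG_{ij}(u).$$
The random functions $b(\cdot)$ and $H(\cdot)$ are independent of $(z^1,\tilde z^1)$. They satisfy $|H|\le4$ and $|H(u)-H(u')|\le8\|G(u)-G(u')\|_1$. Since $b_1=b(\tilde x^1)$ and $\tilde O=H(\tilde x^1)+2\xi_1b_1/N$, exchangeability gives
$$\mathbb E\tilde O^2=\mathbb E[\xi_1b_1\tilde O]\le\mathbb E[\xi_1b(\tilde x^1)H(\tilde x^1)]+32/N.$$

Put $b_L=L\arctan(b/L)$. Since $|b-b_L|\le b^2/L$ and $\mathbb Eb_1^2\le4$, replacing $b$ by $b_L$ changes the last expectation by at most $C/L$. Replacing $\tilde x^1$ by $x^1$ then changes it by at most $CL\theta$, by both parts of Lemma 4.1. What remains is
$$\mathbb E[\xi_1b_L(x^1)H(x^1)]=0,$$
because $\mathbb E[\xi_1\mid x^1]=0$. Taking $L=\theta^{-1/2}$, we obtain
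$$\mathbb E\tilde O^2\le C(\sqrt\theta+1/N).\tag{4.5}$$
The same argument applies to $O$.

*Step 4: conclusion.* By (4.4) and (4.5),
$$\mathbb E|U-\tilde U|\le C\min\{N\theta,\ \theta^{1/4}+N^{-1/2}\}\le C\theta^{1/4}.$$
Here we use the first bound when $N\le\theta^{-1/2}$ and the second otherwise. Combining this with (4.3) and $\delta\le2t$ bounds $\mathbb E|\vartheta(P_N,\lambda)-\vartheta(Q_N,\lambda)|$, and hence the Kantorovich distance between the laws. ∎

**Example 4.1.** Suppose $\vartheta(P)>0$ and $\lambda_N=N^{-\alpha}$ with $0<\alpha<1$. Then $\mathcal N(\lambda_N)/N\to0$. By Theorem 4.1 and Example 2.1, the laws at sample size $N$ merge uniformly over $\mathcal M_{\delta_N}$ exactly under the following conditions.

| Kernel | Necessary and sufficient condition |
|---|---|
| Gaussian | $\delta_N=o(\log\log N/\log N)$ |
| Matérn of Sobolev order $s$ | $\delta_N=o(N^{-\alpha/(2s)})$ |
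| Euclidean Laplacian | $\delta_N=o(N^{-\alpha/(d+1)})$ |

## 5 Uniform consistency

Below the threshold, a sufficiently large contaminated sample recovers both the true optimal risk and the true regression function.

**Theorem 5.1 (Uniform consistency).** *Let $t\le1$, $Q\in\mathcal M_\delta$ and $f_N=f_{Q_N,\lambda}$. Then*
$$\mathbb E|\vartheta(Q_N,\lambda)-\vartheta(P)|+\mathbb E\|\bar f_N-f_P\|^2_{L^2(P_X)}\le C\Big(t^{1/16}+\mathcal A_P(\lambda,\delta)+\frac{\mathcal N(\lambda)}N+\frac1{\sqrt N}\Big).$$

**Proof.** We keep the notation of Theorem 4.2. By (2.5), $\tilde\Delta$ differs from $N^{-1}\sum_i\xi_i^2$ by at most $C\mathcal N(\lambda)/N$. This average has mean $\vartheta(P)$ and variance at most $4/N$. Together with (4.3) and (4.5), this bounds the first term.

For the second term we use a leave-one-out argument, as in [17]. Add an independent observation $\tilde z^0\sim Q$. Let $G'$ be the matrix (2.2) for the enlarged sample with parameter $\lambda'=N\lambda/(N+1)$, and let $\tilde{\mathbf y}$ be its vector of outputs. By (4.1),
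$$e_0:=(G'\tilde{\mathbf y})_0=G'_{00}\big(\tilde y^0-f_N(\tilde x^0)\big).$$
The clipped residual is at most $2$ in modulus, so
$$\big(\tilde y^0-\bar f_N(\tilde x^0)\big)^2\le e_0^2+8(1-G'_{00}).$$
Exchangeability and $(G')^2\preceq G'$ give $\mathbb Ee_0^2\le\mathbb E\,\vartheta(Q_{N+1},\lambda')\le\vartheta(Q,\lambda)$. Exchangeability, (2.3) and (2.5) give $\mathbb E(1-G'_{00})\le C\mathcal N(\lambda)/N$. Since $\lambda\|f_N\|_k^2\le1$, inequality (3.2) applies conditionally on the sample. Thus
$$\mathbb ER_P(\bar f_N)\le\vartheta(Q,\lambda)+C\big(t^{1/4}+\mathcal N(\lambda)/N\big).$$
Testing with a Lipschitz $g$ and using Minkowski's inequality gives $\vartheta(Q,\lambda)\le\vartheta(P)+C(\sqrt\delta+\mathcal A_P(\lambda,\delta))$. The identity $R_P(\bar f_N)-\vartheta(P)=\|\bar f_N-f_P\|^2_{L^2(P_X)}$ completes the proof. ∎

Suppose that $\vartheta(P)>0$, $\lambda_N\to0$ and $\mathcal N(\lambda_N)/N\to0$. Theorems 3.2 and 5.1 together show that the empirical risk converges in mean to $\vartheta(P)$, uniformly over $\mathcal M_{\delta_N}$, if and only if $\delta_N^d\,\mathcal N(\lambda_N)\to0$.

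## 6 Concluding remarks

The effective dimension is known to govern how many observations a kernel method needs. The results above show that it also governs how accurate they must be. Data of accuracy $\delta$ resolve about $\delta^{-d}$ cells of the input space, and the empirical risk is robust precisely when this number is large compared with $\mathcal N(\lambda)$.

Several questions remain open. The threshold is sharp, but we do not claim that the exponent $1/16$ is optimal, and we have not tracked the dependence of the constants on $d$. The bound for all sample sizes relies on the closed form (2.2), so for other losses we have proved only Theorem 3.1. Finally, nonradial kernels and inputs supported on lower-dimensional sets fall outside Assumption 2.1 and may have different thresholds.
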